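# The Optimal Running Time of Gradient-Free Decentralized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast a network of $K$ agents can find an $\varepsilon$-stationary point of a nonconvex risk in $d$ variables from stochastic function values. The losses are mean-squared smooth, the agents sample from a common distribution, and the graph and its link delays are arbitrary. Let $t_v(N)$ be the time that agent $v$ needs to collect $N$ function values from the network. We show that the optimal running time is**

$$\frac{L\Delta}{\varepsilon^2}\ \min_v\ \max_{1\le m\le\sigma/\varepsilon}\ \frac{t_v(dm^2)}{m},$$

**where $L$, $\Delta$ and $\sigma$ are the smoothness constant, initial gap and noise level. The formula is exact up to constants on rings, grids and all vertex-transitive networks, and up to $\log^2(\sigma/\varepsilon)$ on every network. The upper bound holds in every dimension. The lower bound holds in polynomially large dimension, against all randomized algorithms with unrestricted queries, messages and sample reuse. As a consequence, dimension and topology interact. With unit delays, the optimal time is $d\varepsilon^{-3}/K+\sqrt d\,\varepsilon^{-2}$ on a ring and $d\varepsilon^{-3}/K+d^{1/3}\varepsilon^{-2}$ on a planar grid. We also obtain the exact range of linear speedup on these networks and extend the algorithm to heterogeneous data.**

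## I. Introduction

A zeroth-order (ZO) method needs about $d$ function values to replace one gradient. A network can share this work, but values computed far away arrive late. We study the resulting limit on the speed at which $K$ agents can solve

$$\min_{w\in\mathbb R^d}J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k), \tag{1}$$

when $J$ is nonconvex and agent $k$ observes only values of $Q_k$.

Cai, Chen and Sayed [1] combine coordinate-wise differences, variance reduction and exact diffusion. Their method makes $\Theta(d)$ queries per communication round. The main terms of its per-agent query complexity are

$$\mathcal O\Big(\frac{d\varepsilon^{-3}}K+\frac{d\varepsilon^{-2}}{(1-\lambda)^2}\Big), \tag{2}$$

where $1-\lambda$ is the spectral gap. The second term decides how many agents are useful. On a ring, (2) guarantees linear speedup only for $K=\mathcal O(\varepsilon^{-1/5})$. Estimators with fewer queries per round are left for future work in [1]. We ask what the second term should be, for any network and any number of queries per round.

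For a single agent, variance reduction achieves $\varepsilon^{-3}$ gradient queries [2], [3], which is optimal [4], [5], and it has ZO counterparts [6]. Xia and Yuan [7] recently proved a ZO lower bound $\Omega(d\varepsilon^{-4})$ that allows sample reuse, in the setting without mean-squared smoothness. For networks, first-order (FO) variance-reduced methods have been analyzed through the spectral gap [8]–[10] and under intermittent communication [11]. The closest work is by Tyurin and Richtárik [12]. They characterize FO running time under arbitrary delays, up to $\log K$, for zero-respecting methods and without mean-squared smoothness. Their answer is governed by the time to collect one minibatch at a pivot agent; see [13] for bandwidth constraints. In our problem all batch sizes matter simultaneously, and the converse must control the information carried by exact function values.

**Contributions.** (i) We give a multiscale ZO method in which nearby agents estimate fast changes of the gradient and distant agents estimate slow ones. (ii) We prove a lower bound for all randomized algorithms that matches it on every network, up to a squared logarithm, and up to constants on the standard topologies. (iii) We derive the optimal tradeoff between queries and communication, and the exact range of linear speedup, on these topologies. (iv) We extend the upper bound to heterogeneous data.

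## II. Algorithm Development

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. The vectors $e_1,\dots,e_d$ form the standard basis.

### A. Network model

The agents form a connected undirected graph whose links have positive integer delays. Let $\operatorname{dist}$ be the induced distance and $D$ the diameter.

In each time slot, every agent may evaluate its loss at one point, using either a fresh sample or an earlier one. Samples are observed only through these values. Information obtained by $k$ in slot $t$ is available to $l\ne k$ from slot $t+\operatorname{dist}(k,l)$ on. Arithmetic, message length and shared randomness are free. After $T$ slots a designated agent outputs $\widehat w$, which must satisfy $\mathbb E\|\nabla J(\widehat w)\|^2\le\varepsilon^2$.

Let $V_v(t)$ be the number of agents within distance $t$ of $v$. Define the *collection time*

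$$t_v(N)\triangleq\min\{t\in\mathbb N:\ tV_v(t)\ge N\} \tag{3}$$

and the network factors

$$\Gamma\triangleq\min_v\max_{1\le m\le\sigma/\varepsilon}\frac{t_v(dm^2)}m,\qquad \underline\Gamma\triangleq\max_{1\le m\le\sigma/\varepsilon}\min_v\frac{t_v(dm^2)}m. \tag{4}$$

Since $V_v$ is nondecreasing,

$$t_v(aN)\le\lceil a\rceil\,t_v(N). \tag{5}$$

Hence restricting $m$ to powers of two, or changing its upper limit by a constant factor, changes (4) only by a constant factor.

The usual synchronous protocol makes $q$ queries per agent and then exchanges messages between neighbors. It is equivalent, within a factor of two in time, to our model with all delays equal to $q$. For this protocol, CC denotes the number of rounds and $\mathrm{FQC}=q\cdot\mathrm{CC}$ the per-agent query budget.

### B. ZO coordinate-wise probes

As in [1], let

$$\widehat{\nabla Q}_k(w;\xi)\triangleq\sum_{j=1}^d\frac{Q_k(w+\delta e_j;\xi)-Q_k(w-\delta e_j;\xi)}{2\delta}\,e_j. \tag{6}$$

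A *probe* draws a fresh sample $\xi$ and a uniformly random coordinate $j$. It then evaluates $d\,e_je_j^\top\widehat{\nabla Q}_k(w;\xi)$ at up to four given points $w$. This takes at most eight queries.

### C. ZO multiscale variance-reduced estimator

For a sequence $(f_i)_{i\in\mathbb Z}$, let $P_1f=f$. For $m=2,4,8,\dots$, define the delayed linear extrapolation

$$(P_mf)_i\triangleq f_a+\frac{i-a}m(f_a-f_{a-m}),\qquad a=m(\lfloor i/m\rfloor-1). \tag{7}$$

Fix a power of two $M\ge2$. The *levels* $m=1,2,4,\dots,M$ have filters

$$H_m\triangleq P_m-P_{2m}\quad(m<M),\qquad H_M\triangleq P_M, \tag{8}$$

which sum to the identity.

An *epoch* of level $m$ is a set of iterations $\{nm,\dots,nm+m-1\}$. On an epoch, $H_mf$ is affine in $i$ and uses at most four terms of $f$. For $m\ge2$, their indices are at most $(n-1)m$, so the work can start $m$ iterations in advance.

For each epoch of level $m$, we run $dm^2$ independent probes at the corresponding iterates. We apply $H_m$ to each probe and average the results to obtain $g_{m,i}$. The gradient estimate is $g_i=\sum_mg_{m,i}$.

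Nested reference points come from [3]. The extrapolation in (7) lets them be delayed without accumulating one unit of variance per level.

### D. Proposed ZO decentralized algorithm

Following [12], one agent holds the iterate. We choose this leader $v$ to attain $\Gamma$ and set $\gamma=\lceil\max_m t_v(dm^2)/m\rceil$, with the maximum taken over levels. Then

$$\gamma V_v(\gamma m)\ge dm\quad\text{for every level }m. \tag{9}$$

A *tick* consists of $16\gamma$ slots. We view each agent as $2\gamma$ workers, each running one probe per tick. In increasing order of $m$, assign to level $m$ exactly $dm$ unused workers within distance $\gamma m$ of $v$. This is possible because that ball contains at least $2dm$ workers, and the lower levels use fewer than $dm$.

A *job* of level $m$ takes $3m$ ticks: $m$ to send the iterates, $m$ to probe, and $m$ to return the results. One iteration takes three ticks, so every job below finishes in time.

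> **Algorithm 1: multiscale zeroth-order descent**
>
> **Require:** $w_i=w_0$ for $i\le0$, and parameters $\mu,\delta,M,I$.
>
> **for** $i=-M,\dots,I-1$ **do**
>
> 1. For each level $m\ge2$ that divides $i$, launch the job for the epoch starting at $i+m$, provided $i+m\ge0$.
> 2. If $i\ge0$, run the level-1 job for iteration $i$ and set $w_{i+1}=w_i-\mu\sum_mg_{m,i}$.
>
> **Output** a uniformly random element of $w_0,\dots,w_{I-1}$.

## III. Theoretical Analysis

### A. Assumptions

**Assumption 1.** *The initial point is $w_0=0$, and $J(0)-\inf J\le\Delta$.*

**Assumption 2 (Mean-squared smoothness).** *The losses are continuously differentiable in $w$, and*

$$\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2. \tag{10}$$

**Assumption 3 (Bounded variance).**

$$\mathbb E\nabla Q_k(w;\xi_k)=\nabla J_k(w),\qquad\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla J_k(w)\|^2\le\sigma^2. \tag{11}$$

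These are the conditions imposed on the losses in [1]. The next one is removed in Theorem 2.

**Assumption 4 (Common distribution).** *All agents have the same loss $Q$ and the same sample distribution.*

Let $T^\star$ be the least running time of a randomized algorithm that succeeds on every instance satisfying Assumptions 1–4. The algorithm may depend on the network and on $d,L,\Delta,\sigma,\varepsilon$. A lower bound on $T^\star$ also applies to the larger, heterogeneous class of [1].

### B. Theoretical analysis

*1) Proof sketch:* A move of length $m\varepsilon/L$ lowers the risk by about $m\varepsilon^2/L$ and can change a stochastic gradient by $m\varepsilon$. Estimating the mean change to accuracy $\varepsilon$ takes $dm^2$ function values, and hence $t_v(dm^2)$ slots. This explains the ratio in (4).

For the upper bound, a square-function inequality controls the variances of all levels together. For the lower bound, we hide a sequence of directions. A direction of scale $m$ is visible only through noisy linear measurements, and $\Omega(dm^2)$ of them must reach one agent before the next direction becomes visible. Interleaving the scales forces a single location to serve all of them.

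*2) Main result:*

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Suppose that $\varepsilon$ is small enough that $\sigma/\varepsilon\ge C$ and $L\Delta/\varepsilon^2\ge C(\sigma/\varepsilon)\log(\sigma/\varepsilon)$. Consider any network.*

*(a) For every $d$, Algorithm 1 gives*

$$T^\star\le C\,\Gamma\,\frac{L\Delta}{\varepsilon^2}. \tag{12}$$

*(b) If $d\ge(L\Delta/\varepsilon^2)^C\log(2K)$, then*

$$T^\star\ge c\max\Big\{\underline\Gamma,\ \frac{\Gamma}{\log^2(\sigma/\varepsilon)}\Big\}\frac{L\Delta}{\varepsilon^2}. \tag{13}$$

*Proof.* See Sections IV-A and IV-B. □

If some agent has, at every radius, a ball within a constant factor of the largest, then $\Gamma\asymp\underline\Gamma$ and the bounds match.

In general, the order of the minimum and maximum matters. Let $\sigma/\varepsilon=M\le d$ be an integer. Take a clique of $d$ agents with unit delays and a clique of $dM$ agents with delays $M$, and join them by a link of delay greater than $M^2$. The ratio in (4) is about $m$ in the first clique and $M/m$ in the second. Thus $\underline\Gamma\asymp\sqrt M$ while $\Gamma\asymp M$, and Theorem 1 shows that $\Gamma$ has the correct exponent.

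**Corollary 1 (Queries versus communication).** *Under the conditions of Theorem 1(b), suppose that each round allows $q$ queries per agent, where $1\le q\le d\sigma^2/\varepsilon^2$. The optimal complexities are*

$$\mathrm{FQC}\asymp\Big(\frac{d\sigma}{K\varepsilon}+\Phi\Big)\frac{L\Delta}{\varepsilon^2},\qquad\mathrm{CC}=\frac{\mathrm{FQC}}q, \tag{14}$$

*where $\Phi$ is given below. For grids, the constants may depend on $\nu$.*

| Budget | Network | $\Phi$ |
|---|---|---|
| $q\le d$ | ring or path | $\sqrt{dq}$ |
| $q\le d$ | $\nu$-dimensional grid or torus with equal sides | $(dq^\nu)^{1/(\nu+1)}$ |
| $q\le d$ | complete graph | $q$ |
| $q\ge d$ | any connected graph | $\sqrt{dq}$ |

*Proof.* On a grid, $V_v(t)\asymp\min\{K,(1+t/q)^\nu\}$ for all $v$. Therefore

$$t_v(N)\asymp N/K+\min\{N,(Nq^\nu)^{1/(\nu+1)}\}.$$

On the complete graph, $t_v(N)\asymp N/K+\min\{N,q\}$. Substitute $N=dm^2$ and divide by $m$. The first term is largest at $m=\sigma/\varepsilon$. For $q\le d$, the second is largest at $m=1$.

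On any connected graph,

$$\max\{N/K,\min(N,q)\}\le t_v(N)\le C\big(N/K+\sqrt{Nq}\big).$$

For $q\ge d$, use the left inequality at $m=\sigma/\varepsilon$ and at $m=\sqrt{q/d}$. □

**Corollary 2 (Linear speedup).** *In the same setting, with $q\le d$, the rate $\mathrm{FQC}=\mathcal O(d\sigma L\Delta/(K\varepsilon^3))$ is attainable on a $\nu$-dimensional grid if and only if*

$$K=\mathcal O\Big(\frac\sigma\varepsilon\Big(\frac dq\Big)^{\nu/(\nu+1)}\Big).$$

*Proof.* Compare the two terms in (14). □

Thus the first term of (2) is optimal, while the second can be reduced substantially. A ring with $q=1$ supports linear speedup up to $K\asymp\sqrt d\,\sigma/\varepsilon$. On a ring, (14) also gives

$$\mathrm{CC}\cdot\mathrm{FQC}\ge c\,dL^2\Delta^2\varepsilon^{-4},$$

with equality up to constants whenever $\Phi$ dominates.

For heterogeneous data, call the losses *$\tau$-similar* if the samples admit a coupling under which, for all $k,l$, the difference $Q_{kl}(w)=Q_k(w;\xi_k)-Q_l(w;\xi_l)$ satisfies

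$$\mathbb E\|\nabla Q_{kl}(w)-\nabla Q_{kl}(w')\|^2\le\tau^2\|w-w'\|^2. \tag{15}$$

The coupling is used only in the analysis. Assumption 2 always gives (15) with $\tau=2L$.

**Theorem 2 (Heterogeneous data).** *Under Assumptions 1–3 and (15), with $\sigma\ge\varepsilon$, a modification of Algorithm 1 finds an $\varepsilon$-stationary point in time*

$$\mathcal O\Big(\big(\Gamma L+(d+D)\tau\big)\frac{\Delta}{\varepsilon^2}+\frac{\Gamma\sigma}\varepsilon+d+D\Big). \tag{16}$$

*Proof.* See Section IV-C. □

No bound on $\|\nabla J_k-\nabla J\|$ is required. We do not claim that the $\tau$-dependent term is optimal.

## IV. Proofs

### A. The upper bound

The first inequality below is a discrete square-function estimate of the type proved by Dorronsoro [14].

**Lemma 1.** *Let $(f_i)$ take values in a Hilbert space, with $f_i=f_0$ for $i\le0$. Put $E=\sum_{i=0}^{I-1}\|f_{i+1}-f_i\|^2$. Then*

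$$\sum_{m<M}\frac1{m^2}\sum_{i=0}^{I-1}\|(H_mf)_i\|^2\le CE, \tag{17}$$

$$\sum_{i=0}^{I-1}\|(f-P_mf)_i\|^2\le Cm^2E\quad\text{for every level }m. \tag{18}$$

*Proof.* We have $\|(f-P_mf)_i\|\le2\sum_{j=i-3m}^{i-1}\|f_{j+1}-f_j\|$, so (18) follows from Cauchy–Schwarz.

For (17), we may set $f_i=f_I$ for $i\ge I$. Define

$$v_{m,n}=\frac{f_{(n+1)m}-f_{nm}}m,\quad E_m=m\sum_n\|v_{m,n}\|^2,\quad Z_m=m\sum_n\|v_{m,n}-v_{m,n-1}\|^2.$$

On the epoch starting at $nm$, $H_mf$ is a combination of $f_{(n-5)m},f_{(n-4)m},\dots,f_{nm}$ with bounded coefficients. It vanishes on affine sequences. Its norm is therefore at most $Cm\sum_{l=1}^4\|v_{m,n-l}-v_{m,n-l-1}\|$, and level $m$ contributes at most $CZ_m$ to (17).

Write $v_{m,n}=v_{2m,\lfloor n/2\rfloor}+h_n$. The parallelogram identity gives $m\sum_n\|h_n\|^2=E_m-E_{2m}$. The triangle inequality then gives $\sqrt{Z_m}\le\sqrt{Z_{2m}/2}+2\sqrt{E_m-E_{2m}}$, and so

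$$Z_m\le\tfrac34Z_{2m}+12(E_m-E_{2m}).$$

Summing, and using $Z_M\le4E_M\le4E_1=4E$, yields $\sum_{m<M}Z_m\le60E$. □

*Proof of Theorem 1(a).* Each entry of (6) is the average of a partial derivative over a segment of half-length $\delta$. By (10),

$$\mathbb E\|\widehat{\nabla Q}(w;\xi)-\nabla Q(w;\xi)\|^2\le dL^2\delta^2. \tag{19}$$

Regard $X_i=\widehat{\nabla Q}(w_i;\cdot)$ as an element of the Hilbert space of square-integrable functions of a fresh sample. Let $\bar X_i$ be its mean over that sample. Then

$$\|X_{i+1}-X_i\|\le L\big(\|w_{i+1}-w_i\|+2\sqrt d\delta\big),\qquad\|X_i\|\le\|\nabla J(w_i)\|+\sigma+\sqrt dL\delta.$$

Reveal the probes in the order in which their epochs start, breaking ties by decreasing level. The points used by a probe are determined before it is revealed. Hence, for fixed $i$, the errors $g_{m,i}-(H_m\bar X)_i$ are martingale differences as $m$ decreases.

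Sampling one coordinate multiplies the second moment by $d$, and level $m$ averages $dm^2$ probes. Thus

$$\mathbb E\|g_i-\bar X_i\|^2\le\sum_{m\le M}m^{-2}\,\mathbb E\|(H_mX)_i\|^2. \tag{20}$$

Set

$$S=\sum_{i=0}^{I-1}\big(\mathbb E\|w_{i+1}-w_i\|^2+d\delta^2\big),\qquad G=\sum_{i=0}^{I-1}\mathbb E\|\nabla J(w_i)\|^2.$$

Both are finite by induction on $i$. Apply (17) along each trajectory to the levels $m<M$. For level $M$, write $P_MX=X-(X-P_MX)$ and apply (18). Together with (19), this gives

$$\sum_{i=0}^{I-1}\mathbb E\|g_i-\nabla J(w_i)\|^2\le CL^2S+\frac C{M^2}(I\sigma^2+G). \tag{21}$$

For $\mu\le1/(2L)$, smoothness gives

$$J(w_{i+1})\le J(w_i)-\frac\mu2\|\nabla J(w_i)\|^2-\frac\mu4\|g_i\|^2+\frac\mu2\|g_i-\nabla J(w_i)\|^2.$$

Choose $\mu=c/L$ with $c$ small, $\delta\le\mu\varepsilon/\sqrt d$, and $M\asymp\sigma/\varepsilon$ with a large enough constant. Then $S\le\mu^2(\sum_i\mathbb E\|g_i\|^2+I\varepsilon^2)$. Summing the descent inequality and inserting (21), we obtain

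$$G/2\le2\Delta/\mu+I\varepsilon^2/4.$$

Hence $I=\lceil8\Delta/(\mu\varepsilon^2)\rceil$ suffices. The running time is $48\gamma(I+M)$, and $\gamma\le C\Gamma$ by (5). This proves (12). □

### B. The lower bound

Hidden chains of random directions come from [4], and concentrating the noise at the end of the explored chain comes from [5]. Reducing ZO queries to noisy linear measurements follows the idea of [15].

*1) The hard instance:* Fix powers of two $m_1,\dots,m_n$, called *scales*, with $m_{j+1}/m_j\in\{\frac12,1,2\}$. Put $m_0=m_1$. In this subsection, $M$ denotes the largest scale and $\Lambda$ the number of distinct scales.

Give each scale $m$ its own block $w^{(m)}$ of $p=\lfloor d/\Lambda\rfloor$ coordinates. Write $x_m=w^{(m)}/m$ and $\mathcal I_m=\{j:m_j=m\}$.

Let $u_j$ and $\xi_j$ be independent $\mathcal N(0,\mathbf I_p/p)$ vectors in block $m_j$. The matrix $U=[u_1,\dots,u_n]$ is drawn once and specifies the instance. A sample is a copy of $\Xi=[\xi_1,\dots,\xi_n]$. Define

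$$y_j=\langle u_j,x_{m_j}\rangle,\qquad z_j=\langle u_j+m_j\xi_j,x_{m_j}\rangle,$$

so that $z=y+\Xi^\top w$.

Fix three $C^\infty$ functions on $\mathbb R$:

- $s$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.
- $\varphi$ is nonincreasing, is constant on $(-\infty,-2]$, vanishes on $[4,\infty)$, and has $\varphi'\le-4$ on $[-1,3]$.
- $\alpha$ is nondecreasing, vanishes on $(-\infty,2]$, is constant on $[7,\infty)$, and has $\alpha'=A$ on $[3,6]$.

Let $\beta(y)=y^2-(y-\alpha'(y))^2$. It is supported in $[2,7]$, and we put $\bar\beta=\sup|\beta|$. The absolute constants $A$, $B$ and $R/\sqrt n$ will be chosen large, in that order. Define

$$
\begin{aligned}
r_m&=\|x_m\|^2-\sum_{j\in\mathcal I_m}\beta(y_j),\\
\chi_m&=s(r_m/B^2-1),\qquad\kappa_m=s(\|x_m\|^2/R^2-1),\\
\psi_j&=\chi_{m_j}\chi_{m_{j-1}}\,s\Big(\sum_{l<j:\ m_l=m_j\text{ or }l=j-1}s(y_l-5)^2\Big),\\
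\vartheta_j&=s\Big(\sum_{l>j:\ m_l=m_j}s(2-z_l)^2\Big),
\end{aligned}\tag{22}
$$

where $l$ ranges over $1,\dots,n$. The loss is

$$Q(w;\Xi)=\sum_m\frac m2\|x_m\|^2+\sum_{j=1}^nm_j\Big[\psi_j\varphi(z_j)-\kappa_{m_j}\big((1-\vartheta_j)\alpha(y_j)+\vartheta_j\alpha(z_j)\big)\Big]. \tag{23}$$

The gate $\psi_j$ exposes direction $j$ only to queries that are well aligned with direction $j-1$. The gate $\vartheta_j$ makes the last active direction in a block appear only through its noisy version.

Call block $m$ *live* at $w$ if $\|x_m\|^2\le2R^2$. We require $2R^2\ge2B^2+n\bar\beta$. A block that is not live then has $\kappa_m=\chi_m=0$, whatever the values of its $y_j,z_j$. In that case the second sum in (23) does not depend on the block.

Call $U$ *good* if $\|U^\top U-\mathbf I\|\le p^{-1/4}$. Since $\mathbb E\|U^\top U-\mathbf I\|_F^2\le2n^2/p$, this fails with probability at most $2n^2/\sqrt p$.

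**Lemma 2.** *If $p\ge(2nM)^C$ and $U$ is good, then (23) satisfies Assumptions 1–3 with gap $C\sum_jm_j$, smoothness constant $C$, and noise level $CM$. Moreover, $\|\nabla J(w)\|\ge1/2$ whenever block $m_n$ is not live or $|y_n|\le1$.*

*Proof.* The gap bound holds because each bracket in (23) is bounded.

*Step 1: the ideal risk.* First suppose that $U$ has orthonormal columns and $z=y$. Then (23) becomes

$$F(w)=\sum_mm\Big[\frac12\|x_m\|^2-\kappa_m\sum_{j\in\mathcal I_m}\alpha(y_j)+\Psi_m\Big],\qquad\Psi_m=\sum_{j\in\mathcal I_m}\psi_j\varphi(y_j), \tag{24}$$

and $r_m=\|x_m-\sum_{j\in\mathcal I_m}\alpha'(y_j)u_j\|^2\ge0$.

Any nonnegative function $f$ satisfies $\|\nabla f\|^2\le2f\sup\|\nabla^2f\|$. So if its Hessian is bounded, then $s(f)$ and $s(f-1)$ have bounded first and second derivatives. By orthonormality, this gives absolute bounds for all gates in (22), as functions of the variables $x_m$. It also gives $\|\nabla\chi_m\|\le1$ once $B$ is large in terms of $A$.

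Near any point, at most one term of $\Psi_m$ is nonzero. Indeed, consider the first $j\in\mathcal I_m$ with $y_j<4.5$. Earlier terms have $\varphi=0$, and later terms have $\psi=0$. If there is no such $j$, all terms vanish.

Also, $\Psi_m$ involves only the blocks $m/2,m,2m$. Hence the gradient of $\sum_mm\Psi_m$ with respect to any one block of $w$ has norm at most a constant $C_1$ that depends only on $s$ and $\varphi$. Take $A=C_1+7$, and then $B\ge C_1+1$ large.

In the variable $x_m$, the function $\kappa_m\sum_{j\in\mathcal I_m}\alpha(y_j)$ has gradient norm at most $C(\sqrt n+n/R)$ and Hessian norm at most $C(1+\sqrt n/R+n/R^2)$. Take $R/\sqrt n$ large enough that the former is at most $R/2$ and that $R/2\ge C_1+1$. Each bracket in (24) now has a bounded Hessian and involves three adjacent blocks. Therefore $\|\nabla^2F\|\le C$.

*Step 2: no early stationary point.* We show that $\|\nabla F\|\ge1$ unless all $\|x_m\|<R$ and all $y_j\ge6$.

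If some $\|x_m\|\ge R$, the gradient in that block has norm at least $R/2-C_1\ge1$. Otherwise, if some $r_m\ge B^2$, it has norm at least $\sqrt{r_m}-C_1\ge1$.

In the remaining case, all $\kappa_m$ and $\chi_m$ equal one near $w$. Let $j$ be the first index with $y_j<6$, so that $\psi_j=1$. If $y_j\ge3$, then $\langle\nabla F,u_j\rangle\le6-A+C_1=-1$. If $y_j<3$, no gate in (24) changes along $u_j$, and

$$\langle\nabla F,u_j\rangle=y_j-\alpha'(y_j)+\varphi'(y_j)\le-1.$$

*Step 3: the noise coefficients.* Let $\mathcal H(w,\zeta)$ denote (23) with $z=y+\zeta$, and let $b(w)=\nabla_\zeta\mathcal H(w,0)$. Then

$$b_j=m_j\big[\psi_j\varphi'(y_j)-\kappa_{m_j}\vartheta_j\alpha'(y_j)\big].$$

In each block, the first term is nonzero for at most one index. The second can be nonzero only for the last index with $y_j\ge2$. Thus at most two entries of $b$ per block are nonzero at any point, and at most four entries of $b(w)-b(w')$.

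Each $b_j$ is bounded by $Cm_j$, is $C$-Lipschitz in $w$, and involves three adjacent blocks. Summing over blocks gives

$$\|b(w)\|\le CM,\qquad\|b(w)-b(w')\|\le C\|w-w'\|. \tag{25}$$

*Step 4: the actual loss.* For good $U$, the matrix $U_0=U(U^\top U)^{-1/2}$ has orthonormal columns in the same blocks, and $\|U-U_0\|\le p^{-1/4}$. Let $F$ and $b$ be defined with $U_0$, and $\mathcal H$ with $U$. Since $Q(w;\Xi)=\mathcal H(w,\Xi^\top w)$, for any fixed unit vector $e$ we have

$$
\begin{aligned}
\nabla Q&=\mathcal H_w+\Xi\mathcal H_\zeta,\\
\nabla^2Q\,e&=\mathcal H_{ww}e+\Xi\mathcal H_{\zeta w}e+(\mathcal H_{w\zeta}+\Xi\mathcal H_{\zeta\zeta})\Xi^\top e.
\end{aligned}
$$

The second sum in (23) involves only live blocks, where $\|w^{(m)}\|\le2MR$. It is built from fixed smooth functions of $\mathcal O(n)$ inner products and squared norms. Its derivatives up to order three in $(w,\zeta,U)$, for $\|U\|\le2$, are therefore bounded by a polynomial in $nM$, independently of $d$.

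The $L^4$ norms of $\|\Xi\|$, of $\Xi^\top e$, and of the live part of $\Xi^\top w$ are at most $C\sqrt n$, $C\sqrt{n/p}$ and $CMR\sqrt{n/p}$, respectively. The mean value theorem and Hölder's inequality now give, uniformly in $w$ and $e$,

$$\|\nabla Q-\nabla F-\Xi b\|_{L^2}+\|\nabla^2Q\,e-\nabla^2F\,e-\Xi\,\partial_eb\|_{L^2}\le\operatorname{poly}(nM)\,p^{-1/4}\le\tfrac12.$$

For a deterministic vector $a$, we have $\mathbb E\,\Xi a=0$ and $\mathbb E\|\Xi a\|^2=\|a\|^2$. With (25), this proves the variance bound and $\|\nabla^2Q\,e\|_{L^2}\le C$. Integrating along segments gives (10).

Dominated convergence gives unbiasedness, and hence $\|\nabla J-\nabla F\|\le1/2$. Replacing $U$ by $U_0$ changes a live $y_n$ by at most $2Rp^{-1/4}\le1$. The last claim therefore follows from Step 2. □

*2) What a query reveals:* Let $Q^{[j]}$ be (23) with $y_l$ replaced by zero for $l\ge j$ and $z_l$ replaced by zero for $l>j$. It depends only on $w$, on $(u_l,\xi_l)_{l<j}$, and on the single measurement $z_j$.

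**Lemma 3.** *We have $Q(w;\Xi)=Q^{[j]}(w;\Xi)$ if both of the following hold:*

*(i) $|y_l|,|z_l|\le1$ for every $l>j$ whose block is live.*

*(ii) If block $m_j$ is live and $|y_j|>1$, then $\|x_{m_j}\|^2-\sum_{l<j:\,m_l=m_j}y_l^2\ge2B^2+\bar\beta$.*

*Proof.* Only variables in live blocks matter. By (i), the $\alpha$-terms with $l>j$ vanish, and $\vartheta_j=1$ if block $m_j$ is live. The replacement does not alter $\vartheta_l$ for $l<j$ in live blocks. So all $\alpha$-terms agree.

The gates $\psi$ depend on $y_l$ only through $\beta(y_l)$ and $s(y_l-5)$, both of which are constant on $[-1,1]$. Only the replacement of a live $y_j$ with $|y_j|>1$ could therefore change them. In that case, (ii) and $\beta(y)\le y^2$ give $r_{m_j}\ge2B^2$ both before and after the replacement. Every gate $\psi_l$ involving $y_j$ then has the factor $\chi_{m_j}=0$.

Thus all $\psi_l$ agree. They vanish for $l>j$, because $y_{l-1}=0$ in $Q^{[j]}$. So the $\varphi$-terms agree as well. □

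**Lemma 4.** *Let $u,\xi^1,\xi^2,\dots$ be independent $\mathcal N(0,\mathbf I_p/p)$ vectors. An observer takes at most $N=\rho^2pm^2/16$ measurements $\langle u+m\xi^a,x\rangle$, choosing $a$ and $x$ adaptively. It then selects a unit vector $\widehat x$. We have*

$$\mathbb P(|\langle u,\widehat x\rangle|\ge\rho)\le3e^{-\rho^2p/32}.$$

*Proof.* By Gram–Schmidt, we may assume that the directions used with the same $a$ are orthonormal. Given $u$ and the past, a measurement in direction $x_t$ is then $\langle u,x_t\rangle$ plus fresh $\mathcal N(0,m^2/p)$ noise. The posterior of $u$ is $\mathcal N(\bar u,\Sigma/p)$, where

$$\Sigma=\Big(\mathbf I+m^{-2}\sum_tx_tx_t^\top\Big)^{-1}\preceq\mathbf I,\qquad\operatorname{tr}(\mathbf I-\Sigma)\le N/m^2.$$

Since $u-\bar u$ is conditionally symmetric,

$$\mathbb E\big[e^{p\|u\|^2/4}\mid\text{observations}\big]\ge e^{p\|\bar u\|^2/4}\det(\mathbf I-\Sigma/2)^{-1/2}\ge2^{p/2}e^{p\|\bar u\|^2/4-N/(2m^2)}.$$

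The left side has expectation $2^{p/2}$. Markov's inequality gives $\mathbb P(\|\bar u\|\ge\rho/2)\le e^{-\rho^2p/32}$. Finally, $\langle u-\bar u,\widehat x\rangle$ is conditionally Gaussian with variance at most $1/p$. Its magnitude exceeds $\rho/2$ with probability at most $2e^{-\rho^2p/8}$. □

*3) Propagation through the network:* Put $\mathcal S=L\Delta/\varepsilon^2$. Call the scales *admissible* if $M\le c\sigma/\varepsilon$ and $\sum_jm_j\le c\mathcal S$.

By Lemma 2, for admissible scales and good $U$, the loss $4\varepsilon aQ(w/a;\Xi)$ with $a=C\varepsilon/L$ satisfies Assumptions 1–4. By Markov's inequality, a successful algorithm must therefore have, in the units of (23),

$$\mathbb P\big(\|\nabla J(\widehat w)\|\ge1/2\mid U\big)\le1/4\quad\text{for every good }U. \tag{26}$$

Since $\Gamma\le2d\sigma/\varepsilon\le2d\mathcal S$, it suffices to consider algorithms with $T\le2d\mathcal S^2$. Set

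$$\rho=\frac1{2\sqrt{2B^2+\bar\beta+1}},\qquad N_j=\frac{\rho^2pm_j^2}{16}.$$

**Lemma 5.** *Under the conditions of Theorem 1(b), suppose that an algorithm succeeds in time $T\le2d\mathcal S^2$. For any admissible scales, there are agents $k_1,\dots,k_n$ and positive integers $h_1,\dots,h_{n-1}$ such that*

$$\sum_jh_j\le T,\qquad\operatorname{dist}(k_j,k_{j+1})\le h_j,\qquad h_jV_{k_{j+1}}(h_j)\ge N_j. \tag{27}$$

*Proof.* An *event* is a pair $(k,t)$ with $1\le t\le T+1$. We may assume that each event makes a query, and we treat the output as a query in slot $T+1$. Say that $(l,t')$ *precedes* $(k,t)$ if $t'<t$ and $\operatorname{dist}(k,l)\le t-t'$. This relation is transitive. A query depends only on the algorithm's random seed and the answers at preceding events.

Let $\mathcal E_1$ contain all events. For $j<n$, let $\mathcal E_{j+1}$ contain the events preceded by at least $N_j$ members of $\mathcal E_j$. These sets are deterministic. They are closed under passing to successors, and hence nested.

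The *stage* of an event is the largest $j$ for which it lies in $\mathcal E_j$. An event of stage $j<n$ has no predecessor of higher stage and fewer than $N_j$ predecessors of stage $j$.

Suppose that $\mathcal E_n$ is empty. Consider the auxiliary run in which each event of stage $j$ is answered by $Q^{[j]}$. Fix such an event. Condition on the seed, on $u_l$ for $l<j$, and on the columns $\xi_l$, $l<j$, of all samples.

The query point and the choice of sample are independent of all columns with index $l>j$. In a live block, $y_l$ and $z_l$ are therefore centered Gaussian, given the query, with variance at most $4M^2R^2/p$. So condition (i) of Lemma 3 fails with probability at most $4ne^{-p/(8M^2R^2)}$.

By simulating the preceding events in time order, an observer can compute the query from fewer than $N_j$ measurements of the form in Lemma 4. It can thus also compute

$$x'=x_{m_j}-\sum_{l<j:\,m_l=m_j}y_lu_l.$$

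Suppose that $U$ is good and condition (ii) fails. The coefficients in this sum satisfy $\sum y_l^2\le4R^2$, so

$$\|x'\|^2\le2B^2+\bar\beta+4R^2p^{-1/4},\qquad|\langle u_j,x'\rangle|\ge1-2Rp^{-1/4}.$$

Hence $|\langle u_j,x'/\|x'\|\rangle|\ge\rho$. By Lemma 4, this has probability at most $3e^{-\rho^2p/32}$.

The probability that $U$ is not good, or that (i) or (ii) fails at some event, is therefore at most

$$\frac{2n^2}{\sqrt p}+K(T+1)\Big(4ne^{-p/(8M^2R^2)}+3e^{-\rho^2p/32}\Big).$$

We have $n,M,\Lambda\le\mathcal S$ and $R^2\le Cn$. So this expression is at most $1/2$ when $d\ge\mathcal S^C\log(2K)$.

Outside this exceptional set, Lemma 3 and induction on time show that the real and auxiliary runs coincide. The output has stage less than $n$, so condition (i) and Lemma 2 give $\|\nabla J(\widehat w)\|\ge1/2$. This contradicts (26).

Hence there is an event $(k_n,T_n)\in\mathcal E_n$. Working backwards, let $(k_j,T_j)$ be an earliest predecessor of $(k_{j+1},T_{j+1})$ in $\mathcal E_j$, and put $h_j=T_{j+1}-T_j$. There are at least $N_j$ such predecessors. All of them lie in $h_j$ consecutive slots and within distance $h_j$ of $k_{j+1}$. This proves (27). □

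*4) Proof of Theorem 1(b):* First take all scales equal to a power of two $m\le c\sigma/\varepsilon$, with $n=\lfloor c\mathcal S/m\rfloor\ge2$. Then $p=d$. By (27) and (5), each $h_j\ge c\min_vt_v(dm^2)$. Summing over $j$ and maximizing over $m$ gives $T\ge c\underline\Gamma\mathcal S$.

For the second bound, let $M$ be the largest power of two not exceeding $c\sigma/\varepsilon$. Define words of scales by concatenation:

$$\omega_1=(1),\qquad\omega_{2m}=(2m)\,\omega_m\,\omega_m\,(2m).$$

Neighboring entries differ by at most a factor of two. The word $\omega_M$ has $\Lambda=1+\log_2M$ distinct scales, and its entries sum to at most $2M\Lambda$. Concatenate $\lfloor c\mathcal S/(M\Lambda)\rfloor\ge1$ copies and append one entry $M$. The resulting sequence is admissible, so Lemma 5 applies.

The *duration* of a subword is the sum of its $h_j$. Fix one copy of $\omega_M$, with duration $\mathcal T_M$. By repeatedly choosing the faster of the two subwords, we obtain nested copies of $\omega_m$ with durations

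$$\mathcal T_m\le m\mathcal T_M/M.$$

The innermost copy is a single index $j_0$. Put $v=k_{j_0}$.

Let $j$ be the first index in the chosen copy of $\omega_m$, so that $m_j=m$. By (27), $\operatorname{dist}(v,k_{j+1})\le\mathcal T_m$. The ball of radius $h_j$ around $k_{j+1}$ thus lies within distance $2\mathcal T_m$ of $v$. Hence $t_v(N_j)\le2\mathcal T_m$.

Since $N_j\ge cdm^2/\Lambda$, inequality (5) gives

$$\frac{t_v(dm^2)}m\le\frac{C\Lambda\mathcal T_M}M.$$

The same agent $v$ works for every $m$. Therefore $\mathcal T_M\ge cM\Gamma/\Lambda$. Summing over the copies yields $T\ge c\Gamma\mathcal S/\Lambda^2$, which completes the proof of (13). □

### C. Heterogeneous data

*Proof of Theorem 2.* We may assume $\tau\le2L$. We make two changes to Algorithm 1.

First, call level $m$ *global* if $\gamma m\ge D$, and *local* otherwise. At a global level, every agent runs $\lceil dm^2/K\rceil$ probes per epoch.

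Second, let $M'\ge M$ be the least power of two with $\gamma M'\ge d+D$. Let $\pi_k$ be the fraction of level-$M$ probes run by agent $k$. For each epoch of length $M'$, put $a=M'(\lfloor i/M'\rfloor-2)$. Agent $k$ averages $\lceil(\pi_k+1/K)M^2\rceil$ fresh copies of (6) at $w_a$ to obtain $b_k$. For iterations in this epoch, its level-$M$ probes use $\widehat{\nabla Q}_k-c_k$, where

$$c_k=b_k-\frac1K\sum_lb_l.$$

*Schedule.* The corrections are computed and distributed by a job of length $3M'$ ticks starting at iteration $a$. All probing windows are dyadic intervals of ticks. Suppose an agent must run $x_m$ probes in each window of length $m$. Placing jobs in order of increasing length shows that a capacity of $\lceil\sum_mx_m/m\rceil$ probes per tick suffices.

By (9), $dM/K\le\gamma$. The global levels therefore add at most $2\gamma+2$ to this sum. The corrections add at most $d/M'+dM\pi_k+dM/K\le C\gamma$, since $dM\pi_k$ is at most the agent's load at level $M$. So ticks of length $C\gamma$ suffice.

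*Levels $m<M$.* Let $X^k_i=\widehat{\nabla Q}_k(w_i;\cdot)$, with mean $\bar X_i^k$. Put

$$\bar X=\frac1K\sum_k\bar X^k,\qquad Y^k=\bar X^k-\bar X,\qquad\bar\tau=\frac{\tau(d+D)}\gamma.$$

By (15), the increments of $X^k-X^v$ and of $Y^k$ are at most $\tau(\|w_{i+1}-w_i\|+2\sqrt d\delta)$. The centered errors of the levels remain martingale differences.

Global levels are unbiased for $H_m\bar X$. Applying (17) to each $X^k$ bounds their total variance by $CL^2S$.

At a local level, the bias is a fixed convex combination of the sequences $H_mY^k$. By (18), its root-mean-square norm over all iterations is at most $Cm\tau\sqrt S$. These bounds sum to at most $C\bar\tau\sqrt S$. For the variance, write $X^k=X^v+(X^k-X^v)$ and apply (17) to the first part and (18) to the second. The local levels contribute at most $C(L^2+\bar\tau^2)S$ in total.

*Level $M$.* With $\sqrt dL\delta\le\varepsilon$, the estimate (6) has variance at most $4\sigma^2$. The errors $\eta_k=c_k-Y^k_a$ therefore satisfy

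$$\mathbb E\|\eta_k\|^2\le C\sigma^2,\qquad\mathbb E\Big\|\sum_k\pi_k\eta_k\Big\|^2\le\sum_k\frac{4\sigma^2(\pi_k-1/K)^2}{(\pi_k+1/K)M^2}\le\frac{8\sigma^2}{M^2}.$$

The bias is $\sum_k\pi_k[(P_MY^k)_i-Y_a^k-\eta_k]$. It vanishes if level $M$ is global. Otherwise $\tau M'\le2\bar\tau$. Since $i-a<3M'$, its total squared norm is then at most $C\bar\tau^2S+CI\sigma^2/M^2$.

For the variance, decompose

$$(P_MX^k)_i-c_k=(P_MX^k-X^k)_i+(X_i^k-\bar X_i^k)+\bar X_i+(Y_i^k-Y_a^k)-\eta_k.$$

Using (18) and $\tau M'/M\le\tau+2\bar\tau$, the total variance is at most $C(L+\bar\tau)^2S+C(I\sigma^2+G)/M^2$.

Thus (21) holds with $L+\bar\tau$ in place of $L$. The descent argument applies with $\mu=c/(L+\bar\tau)$. The running time is $\mathcal O(\gamma(I+M'))$, which gives (16). □

## V. Conclusion

For agents with a common data distribution, the optimal time of gradient-free nonconvex optimization is determined by how quickly one agent can collect batches of $dm^2$ function values, over all scales $m$. This identifies the optimal network term and the range of linear speedup. It also shows that, with uniform delays, topology affects the optimal rate only when a round contains fewer queries than a full coordinate-wise gradient. Open questions include the logarithmic gap on irregular networks, the lower bound in low dimension, the optimal dependence on heterogeneity, and the finite-sum setting.
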